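# AVERAGE COVERAGE OF LIKELIHOOD RATIO INTERVALS FOR ARBITRARY MONOTONE FAILURE RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The likelihood ratio interval for a monotone failure rate is calibrated at points where the rate has a non-zero derivative. Once flat stretches are allowed, no finite critical value gives the nominal coverage at every point. We ask what proportion of the curve the intervals cover when only monotonicity is assumed. In Gaussian white noise, we prove that the expected likelihood ratio statistic, averaged over the domain, is at most 1 for every monotone function, with equality only for constants. The worst-case average probability that it exceeds $x$ is $\exp\{-(4/9+o(1))x\}$. For i.i.d. right-censored data, the critical value 4.85 gives asymptotic coverage of at least 95%, averaged over the law of an observed failure time. This holds for every monotone hazard and every independent censoring law under which failures can be observed. It holds uniformly over families in which the probability of observing a failure is bounded below and the log-hazard at an observed failure time is tight. At sufficiently high confidence levels, neither the usual critical values nor those of $\chi^2_1$ give the nominal average coverage.

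*Key words and phrases:* Average coverage, Bessel process, Gaussian isoperimetry, likelihood ratio statistic, monotone hazard rate, right censoring.

## 1. Introduction

Wear and aging often give good reason to believe that a failure rate increases. They seldom tell us that it increases smoothly or strictly. The rate may stay constant throughout the useful life of a component, or jump when operating conditions change. Maximum likelihood estimation under monotonicity accommodates such behavior without a tuning parameter.

The accompanying confidence intervals are justified under stronger conditions. Banerjee (2008) showed that the likelihood ratio statistic for the value of a monotone hazard has a universal limit $\mathbb D$ at points where the hazard is continuously differentiable with non-zero derivative. Two features of that paper suggest a further question. Its first example of a shape restriction, human mortality, includes a period of nearly constant risk. Also, its data analysis reports intervals over a whole range of ages, as most analyses would. *What proportion of such intervals can be expected to cover, if nothing is known about the hazard except that it is monotone?*

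There is no guarantee at an individual point, because the statistic grows without bound as the point approaches the end of a flat stretch. A monotone function can have nearly flat stretches at every scale, so it is not clear that bad points are rare. We show that they are. In the Gaussian limit model, the expectation of each one-sided statistic, as a function of location, is majorized by its counterpart for a constant function. This sharp inequality leads to an explicit critical value that is valid on average for all monotone hazards.

## 2. Background

We observe i.i.d. pairs $(T_i,\delta_i)$, $1\le i\le n$. Here $T_i$ is the smaller of a finite lifetime, with distribution $F$ and hazard rate $\lambda$, and an independent censoring time with an arbitrary distribution $K$ on $(0,\infty]$. The indicator $\delta_i$ is 1 when the failure is observed. Write $\overline H(t)=P(T>t)$, and let $\mu$ be the conditional law of $T$ given $\delta=1$.

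The limit $\mathbb D$ was found by Banerjee and Wellner (2001) for current status data, and Wellner (2003) identified it with a likelihood ratio statistic in white noise. Later extensions include Nane (2015) and Groeneboom and Jongbloed (2015). Deng, Han and Zhang (2021) introduced another pivot, based on the length of the fitted step. These limit theorems prescribe the local behavior of the function. For flat functions, Carolan and Dykstra (1999) obtained the limit of the estimator, and Groeneboom and Pyke (1983) found the logarithmic growth of its integrated squared error. Mallick, Sarkar and Kuchibhotla (2023) studied the estimator along triangular arrays, as we do below for the likelihood ratio, and obtained intervals that are uniformly valid over large subclasses.

Guarantees over all monotone functions are available for other procedures. Examples in Gaussian models are the multiscale bands of Dümbgen (2003), whose width carries a logarithmic factor, and the pointwise intervals of Cai, Low and Xia (2013). Coverage averaged across the function goes back to Wahba (1983) and Nychka (1988), who considered smoothing splines. Related criteria were studied under smoothness assumptions by Hall and Horowitz (2013) and Cai, Low and Ma (2014). We know of no earlier average coverage result for the monotone likelihood ratio method.

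Section 3 states the results, and Section 4 computes the critical value. Section 5 lists some open problems. The proofs are in the Appendix.

We first introduce the limit model. Let $f:(0,1)\to\mathbb R$ be nondecreasing, let $W$ be Brownian motion, and suppose that $dY=f\,ds+dW$ is observed. Fix $t\in(0,1)$, and put

$$X_a(s)=Y(s)-Y(t)-a(s-t),\qquad D(a)=\inf_{s\ge t}X_a(s)-\inf_{s\le t}X_a(s).$$

The function $D$ is nonincreasing. With $D_+$ and $D_-$ its positive and negative parts, define

$$L_f^+(t)=2\int_{f(t)}^\infty D_+(a)\,da,\qquad L_f^-(t)=2\int_{-\infty}^{f(t)}D_-(a)\,da,\qquad L_f=L_f^++L_f^-. \tag{2.1}$$

By Lemma A.1, $L_f(t)$ is the limit of the likelihood ratio statistics for the true value at $t$ when $Y$ is observed on finer and finer grids. At most one of $L_f^\pm(t)$ is non-zero, and the reflection $f\mapsto-f(1-\cdot)$ interchanges their roles. Brownian scaling reduces any bounded domain and any noise level to this case. We write $L_0$ for the statistic when $f\equiv0$, and set

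$$\alpha_f(x)=\int_0^1P\{L_f(t)>x\}\,dt,\qquad \alpha^*(x)=\sup_f\alpha_f(x),$$

where the supremum is over all nondecreasing $f$.

Let $\varphi$ and $\overline\Phi$ be the standard normal density and survival function. We use the following consequence of Gaussian isoperimetry.

**Lemma 2.1.** *If $r>0$ and $P\{L_f^+(t)>r^2\}=\overline\Phi(z)$, then $P\{L_f^+(t)>(r-w)^2\}\ge\overline\Phi(z-w)$ for $0\le w\le r$.*

## 3. The Likelihood Ratio Method without Smoothness

**The model with right censoring.** Suppose first that $\lambda$ is nondecreasing. Let

$$N(t)=\sum_i\delta_i1\{T_i\le t\},\qquad G(t)=\sum_i(T_i\wedge t).$$

Let $T_{(1)}<\dots<T_{(J)}$ be the distinct observed times, with $T_{(0)}=0$, and let $d_j$ and $w_j$ be the increments of $N$ and $G$ over $(T_{(j-1)},T_{(j)}]$. As in Banerjee (2008), we maximize

$$\sum_{j=1}^J(d_j\log\lambda_j-w_j\lambda_j)$$

over $0\le\lambda_1\le\dots\le\lambda_J$. Let $m$ be the number of distinct observed times not exceeding $t$. The statistic $2\log\xi_n(t,\theta)$ is twice the reduction in the maximum caused by the constraint $\lambda_m\le\theta\le\lambda_{m+1}$. An inequality whose index is out of range is omitted.

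The interval with critical value $x$, and its average probability of non-coverage, are

$$C_{n,x}(t)=\{\theta:2\log\xi_n(t,\theta)\le x\},\qquad \beta_n(x;F,K)=\int P\{\lambda(t)\notin C_{n,x}(t)\}\,\mu(dt).$$

Thus $\beta_n$ is the probability of missing the hazard at the time of a new, independently observed failure.

Consider a family $\mathcal P$ of pairs $(F,K)$, with nondecreasing hazards, that satisfies two conditions.

(i) $\inf_{\mathcal P}P(\delta=1)>0$.

(ii) The conditional laws of $\log\lambda(T)$ given $\delta=1$ form a tight family.

Every single pair with $P(\delta=1)>0$ satisfies both. No continuity is required of $\lambda$ or $K$.

**Theorem 3.1.** (a) *Under* (i) *and* (ii), *for $0<x'<x$,*

$$\limsup_{n\to\infty}\ \sup_{(F,K)\in\mathcal P}\beta_n(x;F,K)\le\alpha^*(x').$$

*For $x=4.85$ the left side is less than $0.05$.*

(b) *Fix $(F,K)$ with $\lambda$ nondecreasing and $P(\delta=1)>0$. Let $I$ be a maximal interval on which $\lambda$ is constant, with $\mu(I)>0$. If $t\in I$ and $p=\mu(I\cap(0,t])/\mu(I)$ lies in $(0,1)$, then $2\log\xi_n(t,\lambda(t))\to_dL_0(p)$. Moreover, $L_0(p)\to\infty$ in probability as $p\to0$ or $p\to1$.*

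Part (b) shows that the averaging in (a) cannot be removed, whatever the critical value. Our control of $\alpha^*$ comes from the next result.

**Theorem 3.2.** *For every nondecreasing $f$ and every Borel set $S\subset(0,1)$ of measure $p>0$,*

$$\int_SEL_f^\pm(t)\,dt\le\frac p2\Big(1+\log\frac1p\Big). \tag{3.1}$$

*The bound is attained for every $p$, since $EL_0^+(t)=-\frac12\log(1-t)$. In particular,*

$$\int_0^1EL_f(t)\,dt\le1, \tag{3.2}$$

*with equality if and only if $f$ is constant.*

By the Hardy–Littlewood–Pólya characterization of weak majorization, (3.1) is equivalent to

$$\int_0^1Q\big(EL_f^\pm(t)\big)\,dt\le\int_0^1Q\Big(\frac12\log\frac1s\Big)\,ds\quad\text{for all nondecreasing convex }Q. \tag{3.3}$$

**Theorem 3.3.** (a) $\alpha^*(4.84)<0.0493$.

(b) *As $x\to\infty$, both $x^{-1}\log\alpha^*(x)$ and $x^{-1}\log\alpha_0(x)$ tend to $-4/9$.*

**Remark.** The bound 1 in (3.2) is the mean of $\chi_1^2$. On average, therefore, fixing one value of a monotone function costs at most one degree of freedom. For constant $f$, the equality can be anticipated from the statistical dimensions of monotone cones, which are given by harmonic numbers (Amelunxen, Lotz, McCoy and Tropp (2014)). The new content of Theorem 3.2 is the comparison with every other $f$.

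The agreement with $\chi_1^2$ does not extend to the tail. For a constant hazard, Theorem 3.1(b) and Fatou's lemma give $\liminf_n\beta_n(x;F,K)\ge\alpha_0(x)$. The upper $\alpha$ quantile of $\chi_1^2$ is asymptotic to $2\log(1/\alpha)$. By Theorem 3.3(b), it gives limiting average non-coverage of at least $\alpha^{8/9+o(1)}$ as $\alpha\to0$, which exceeds $\alpha$. The quantiles of $\mathbb D$ are no larger than those of $\chi^2_1$ (see the end of the Appendix), so they fail too. The smallest universally valid critical value is asymptotic to $\frac94\log(1/\alpha)$.

**Construction of confidence sets.** The intervals are computed as in Banerjee (2008), with 4.85 in place of the 95% quantile of $\mathbb D$, which is about 2.3. The log-likelihood is concave and the constraints are jointly convex in $(\lambda_1,\dots,\lambda_J,\theta)$. Hence $2\log\xi_n(t,\cdot)$ is convex with minimum zero. Raising the critical value from $x_1$ to $x_2$ therefore multiplies the length by at most $x_2/x_1$. In every sample the new intervals are at most about 2.1 times as long as the usual ones, and they shrink at the same rates.

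**Decreasing hazards.** For nonincreasing $\lambda$, reverse the order constraints in the definition of $\xi_n$. Theorem 3.1 then holds as stated. The changes of sign are given in the Appendix.

## 4. Numerical Calibration

We deduce Theorem 3.3(a) from (3.3) and Lemma 2.1. The calculation needs only normal tables.

If $P\{L_f^+(t)>r^2\}=\overline\Phi(z)$, integrating the bound in Lemma 2.1 gives

$$EL_f^+(t)\ge I_r(z):=\int_0^r2(r-w)\overline\Phi(z-w)\,dw=J_2(z-r)-J_2(z)-2rJ_1(z),$$

where $J_1(z)=\varphi(z)-z\overline\Phi(z)$ and $J_2(z)=(1+z^2)\overline\Phi(z)-z\varphi(z)$. The derivative of $I_r(z)$ with respect to $p=\overline\Phi(z)$ is

$$\int_0^r2(r-w)e^{zw-w^2/2}\,dw,$$

which is positive and decreasing in $p$. So $p$ is an increasing convex function $\gamma_r$ of $I_r\in[0,r^2]$, and

$$P\{L_f^+(t)>r^2\}\le\gamma_r\big(EL_f^+(t)\wedge r^2\big).$$

Take $r=2.2$. In Table 1, $\eta_j$ is $I_r(z_j)$ rounded down and $p_j$ is $\overline\Phi(z_j)$ rounded up, so $\gamma_r(\eta_j)\le p_j$. Let $Q$ be the polygon through the points $(\eta_j,p_j)$, continued linearly beyond the last one. By convexity, $Q(\eta)\ge\gamma_r(\eta\wedge r^2)$ for all $\eta\ge0$. Let $s_j$ be the slope of $Q$ to the right of $\eta_j$, with $s_{-1}=0$.

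Table 1. A convex majorant of $\gamma_{2.2}$. The last column is rounded up.

| $j$ | $z_j$ | $\eta_j$ | $p_j$ | $s_j$ | $(s_j-s_{j-1})e^{-2\eta_j}$ |
|---|---|---|---|---|---|
| 0 | $\infty$ | 0 | 0 | 0.01195 | 0.01195 |
| 1 | 3.0 | 0.113 | 0.00135 | 0.02515 | 0.01054 |
| 2 | 2.6 | 0.245 | 0.00467 | 0.04017 | 0.00921 |
| 3 | 2.2 | 0.475 | 0.01391 | 0.06136 | 0.00820 |
| 4 | 1.8 | 0.834 | 0.03594 | 0.08982 | 0.00537 |
| 5 | 1.4 | 1.333 | 0.08076 | 0.12626 | 0.00254 |
| 6 | 1.0 | 1.950 | 0.15866 | 0.17075 | 0.00091 |
| 7 | 0.6 | 2.627 | 0.27426 | 0.22297 | 0.00028 |
| 8 | 0.2 | 3.284 | 0.42075 | 0.37227 | 0.00021 |
| 9 | $-\infty$ | 4.840 | 1 | | |

The slopes increase, so $Q(\eta)=\sum_{j=0}^8(s_j-s_{j-1})(\eta-\eta_j)_+$ is convex. Also $\int_0^1(\frac12\log(1/s)-\eta)_+\,ds=\frac12e^{-2\eta}$. Applying (3.3) to both signs gives

$$\alpha^*(4.84)\le\sum_{j=0}^8(s_j-s_{j-1})e^{-2\eta_j}\le0.04921 .$$

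## 5. Conclusion

A change of critical value makes the likelihood ratio intervals asymptotically valid on average for every monotone hazard. The procedure still needs no tuning parameter and no estimate of a nuisance parameter.

We have shown that constant functions are least favorable for the mean of the statistic and for its tail exponent. We have not shown that they are least favorable at each confidence level, and 4.85 is not claimed to be the smallest valid constant. A second open problem concerns U-shaped hazards with a flat bottom. There the estimated turning point interacts with the fluctuations that determine the intervals, and our results do not apply.

## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. The first lemma is a form of the classical level-set description of isotonic estimators (Robertson, Wright and Dykstra (1988)).

**Lemma A.1.** *Let $w_j>0$. Let $\nu$ be either Lebesgue measure on $\mathbb R$, or $da/a$ on $(0,\infty)$, in which case we require $d_j\ge0$. For $0\le j\le J$ put*

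$$x_a(j)=\sum_{i\le j}(d_i-aw_i),\qquad \Delta(a)=\min_{j\ge m}x_a(j)-\min_{j\le m}x_a(j).$$

*Consider the maximum of $l(g)=\sum_j\int_\theta^{g_j}(d_j-aw_j)\,\nu(da)$ over nondecreasing $g$. The constraint $g_m\le\theta$ lowers it by $\int_{a>\theta}\Delta_+\,d\nu$. Adding the constraint $g_{m+1}\ge\theta$ lowers it by a further $\int_{a<\theta}\Delta_-\,d\nu$.*

**Proof.** With $j(a)=\#\{i:g_i\le a\}$,

$$l(g)=\int_{a>\theta}\{x_a(J)-x_a(j(a))\}\,d\nu-\int_{a<\theta}x_a(j(a))\,d\nu .$$

The first constraint says that $j(a)\ge m$ for $a>\theta$, and the second that $j(a)\le m$ for $a<\theta$. In each of the three problems, the largest admissible minimizer of $x_a$ is nondecreasing in $a$. The integrands can therefore be optimized separately at each level. Subtracting the optimal values gives the result. $\square$

**Proof of Lemma 2.1.** Take a finite grid containing $t$ as an interior point. Let $w_j$ be its spacings, let $d_j$ be the increments of $Y$, and let $m$ be the number of grid intervals to the left of $t$. Put $y=(d_j/w_j)_j$ and use the norm $\|g\|^2=\sum w_jg_j^2$. Let $\Pi$ be the projection onto the nondecreasing vectors, and $\Pi_0$ the projection onto those with $g_m\le f(t)$. By Lemma A.1, the grid version of $L_f^+(t)$ is

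$$\Lambda(y)=\|y-\Pi_0y\|^2-\|y-\Pi y\|^2 .$$

Standard properties of convex projections give $\nabla\Lambda=2(\Pi y-\Pi_0y)$ and $\Lambda\ge\|\Pi y-\Pi_0y\|^2$. Hence $\sqrt\Lambda$ is 1-Lipschitz.

Along nested grids with dense union, the grid versions of $D$ are nonincreasing and converge pointwise to $D$. Since $D(a)<0$ for large $a$, the integrals in (2.1) converge. So $\sqrt{L_f^+(t)}$ is a 1-Lipschitz function of $W$ in the Cameron–Martin norm. Borell's (1975) inequality says that the $w$-enlargement, in this norm, of a set of probability $\overline\Phi(z)$ has probability at least $\overline\Phi(z-w)$. Apply it to $\{L_f^+(t)>r^2\}$. $\square$

**Proof of Theorem 3.2.** By reflection it suffices to treat $L_f^+$. Let $u(a)=\sup\{s:f(s)\le a\}$. For $k\in(0,1)$ and $a>f(k)$, define

$$v(a)=u(a)-k,\qquad c(a)=\int_{f(k)}^av(b)\,db,\qquad \mathcal E_a=\exp\Big(-\int_{f(k)}^a\{R(v(b))+c(b)\}\,db\Big),$$

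where $R$ is a three-dimensional Bessel process started at zero. Put

$$\pi(k,a)=\tfrac12E\{\mathcal E_a/R(v(a))\}$$

when $v(a)>0$, and $\pi(k,a)=0$ otherwise.

*Step 1: a first-passage bound.* We claim that

$$ED_+(a)\le\int_0^t\pi(k,a)\,dk\qquad(a>f(t)), \tag{A.1}$$

with equality when $u(a)=1$.

Write $u=u(a)\ge t$ and $Z(r)=X_a(u)-X_a(u-r)$, and let $\sigma_z$ be the first time that $Z$ reaches $z$. Restricting the right-hand infimum in $D$ to $[t,u]$ gives

$$D_+(a)\le\sup_{r<u}Z(r)-\sup_{r\le u-t}Z(r)=\int_0^\infty1\{u-t<\sigma_z<u\}\,dz,$$

with equality if $u=1$.

Suppose for a moment that $Z$ has no drift. Then $\sigma_z$ has density $z(2\pi r^3)^{-1/2}e^{-z^2/(2r)}$ at $r$, which is $1/(2z)$ times the density of $R(r)$ at $z$. Given $\sigma_z=r$, the path $s\mapsto z-Z(r-s)$ is a three-dimensional Bessel bridge from $0$ to $z$ (Williams (1974)).

The actual drift of $Z$ is $f(u-r)-a$. Put $k=u-r$ and $g_a(s)=(a-f(k+s))_+$ for $0\le s<1-k$. In terms of the reversed path, the Cameron–Martin density up to time $\sigma_z=r$ is $\exp(-\int g_a\,dR-\frac12\int g_a^2)$. For almost every $s$ we have $g_a(s)=\int_{f(k)}^a1\{s<v(b)\}\,db$. It follows that

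$$\int g_a\,dR=\int_{f(k)}^aR(v(b))\,db,\qquad \frac12\int g_a^2=\int_{f(k)}^ac(b)\,db .$$

The density is thus $\mathcal E_a$, and integration over $z$ and $r$ gives (A.1).

*Step 2: an inequality for the Bessel process.* We claim that, for every $k$,

$$\int_{f(k)}^\infty v(a)\,\pi(k,a)\,da\le\frac14 . \tag{A.2}$$

Fix $a$ with $v=v(a)>0$. On $[0,v]$ write

$$R(s)=|B^0(s)+(s/v)z\omega|.$$

Here $B^0$ is a Brownian bridge in $\mathbb R^3$, $\omega$ is uniform on the unit sphere, and $z=R(v)$ has density proportional to $z^2e^{-z^2/(2v)}$. The three are independent.

For fixed $B^0$ and $\omega$, the variable $\mathcal E_a$ is a bounded Lipschitz function of $z$. Since $\partial_zR(s)\le s/v$, we have $\partial_z\mathcal E_a\ge-c(a)\mathcal E_a/v$. Integration by parts in $z$ yields

$$E\Big\{\Big(\frac zv-\frac2z\Big)\mathcal E_a\Big\}=E\,\partial_z\mathcal E_a\ge-\frac{c(a)}v\,E\mathcal E_a .$$

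Equivalently,

$$4v(a)\pi(k,a)\le E\big[\{R(v(a))+c(a)\}\mathcal E_a\big]. \tag{A.3}$$

For almost every $a$ the expression in brackets is $-d\mathcal E_a/da$, and $\mathcal E_a$ decreases from 1 to 0. Integrating (A.3) proves (A.2).

*Step 3: averaging over locations.* Let $M_S(k)=\sup_{u>k}|S\cap[k,u]|/(u-k)$. By (A.1), Tonelli's theorem and (A.2),

$$\int_SEL_f^+(t)\,dt\le2\int_0^1\!\int_{f(k)}^\infty\pi(k,a)\,|S\cap[k,u(a)]|\,da\,dk\le\frac12\int_0^1M_S(k)\,dk .$$

The one-sided maximal inequality of Riesz (1932) states that $|\{M_S>y\}|\le|S|/y$. Since $M_S\le1$,

$$\int_0^1M_S(k)\,dk\le\int_0^1\min(1,p/y)\,dy=p\{1+\log(1/p)\}.$$

This proves (3.1) and (3.2).

*Step 4: equality.* If $f$ is constant, then $v(b)=1-k$ for all $b>f(k)$. Equality holds in (A.1)–(A.3), so $EL_0^+(t)=\frac12\int_0^t(1-k)^{-1}dk$.

Otherwise choose $s_1<s_2$ with $f(s_1)<f(s_2)$. For $k<s_1$, $b\in(f(s_1),f(s_2))$ and all large $a$, we have $0<v(b)<v(a)$. At such a time $v(b)$ the three-dimensional path is almost surely not parallel to $\omega$, so $\partial_zR(v(b))<v(b)/v(a)$. Then (A.3), and hence (3.2), is strict. $\square$

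For the remaining proofs we need the local scales of $f$. Extend $f$ by $-\infty$ to the left of its domain and by $+\infty$ to the right. Define

$$h_\pm(t)=\inf\{s>0:\sqrt s\,|f(t\pm s)-f(t)|>1\},\qquad \rho(t)=h_-(t)/h_+(t).$$

Both scales are positive and finite. By monotonicity,

$$|f(t\pm s)-f(t)|\le h_\pm^{-1/2}\ \ (0<s<h_\pm),\qquad |f(t\pm s)-f(t)|\ge h_\pm^{-1/2}\ \ (s>h_\pm). \tag{A.4}$$

For a Brownian motion $\widetilde W$, put

$$b_T(a)=\max_{0\le s\le T}\{\widetilde W(s)-as\},\qquad \Psi(T)=2\int_0^1b_T(a)\,da .$$

By scaling, $2\int_0^cb_T(a)\,da$ has the law of $\Psi(c^2T)$.

Let $\mathbf e_q$ be an independent exponential time of rate $q$. The lengths and increments of the faces of the concave majorant of $\widetilde W$ on $[0,\mathbf e_q]$ form a Poisson process with intensity $v^{-1}e^{-qv}\,dv\,P\{\widetilde W(v)\in dx\}$ (Pitman and Uribe Bravo (2012)). A face of length $v$ and increment $z\sqrt v$ contributes $\chi_v(z)=z_+^2-(z-\sqrt v)_+^2$ to $\Psi(\mathbf e_q)$. Hence, for fixed $\gamma<1/2$ and a standard normal $Z$,

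$$\log Ee^{\gamma\Psi(\mathbf e_q)}=\int_0^\infty\{Ee^{\gamma\chi_v(Z)}-1\}\frac{e^{-qv}}v\,dv=\kappa(\gamma)\log\frac1q+O(1),\qquad 0<q\le1, \tag{A.5}$$

where

$$\kappa(\gamma)=\tfrac12\{(1-2\gamma)^{-1/2}-1\}.$$

Indeed, the term in braces in (A.5) is $O(\sqrt v)$ near zero and tends exponentially fast to $\kappa(\gamma)$ at infinity. Note that $\kappa(4/9)=1$ and $\kappa'(4/9)=27/2$.

Taking $\gamma=-1$ shows that $\Psi(T)\uparrow\infty$ almost surely. Spitzer's formula $Eb_T(a)=\int_0^TE(\widetilde W(v)-av)_+\,dv/v$ gives $E\Psi(T)=\frac12\log T+O(1)$ for $T\ge1$.

**Lemma A.2.** *The following hold uniformly in $f$ and $t$.*

(a) *$EL_f^+(t)\ge\frac12\log\rho(t)-C$, and $L_f^+(t)\to\infty$ in probability as $\rho(t)\to\infty$.*

(b) *For $0<\gamma<4/9$ and $x\ge1$,*

$$P\{L_f^+(t)>x\}\le3e^{-x}+C_\gamma x^2(\rho(t)\vee1)^{\kappa(\gamma)}e^{-\gamma x}.$$

**Proof.** Translate and rescale so that $t=0$, $f(0)=0$ and $h_+=1$. Put $\widetilde W(s)=-W(-s)$. Write $D=B-A$, where $A(a)=-\inf_{s\ge0}X_a(s)$ and $B(a)=-\inf_{s\le0}X_a(s)$ are nonnegative.

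(a) We may assume $\rho\ge4$. For $a\le1/2$, (A.4) gives

$$B(a)\ge b_\rho(a+\rho^{-1/2}),\qquad A(a)\le A^*:=\sup_{s\ge0}\{-W(s)+s/2-(s-1)_+\}.$$

Therefore

$$L_f^+(0)\ge2\int_0^{1/2}b_\rho(a)\,da-2\rho^{-1/2}b_\rho(0)-A^* .$$

The first term has the law of $\Psi(\rho/4)$. The other two are integrable, with laws that do not depend on $f$ or $\rho$. This proves (a).

(b) Put $c=6\sqrt x$, $\bar\rho=\rho\vee1$ and $T=16x\bar\rho$. We have $A(c)\ge c-1-W(1)$, and $B(c)$ is at most $b_\infty(c)$, an exponential variable of rate $2c$. So, outside an event of probability $2e^{-x}$, we have $B(c)\le c/2\le A(c)$, and $D_+$ vanishes on $[c,\infty)$.

Next, $f\le-\bar\rho^{-1/2}$ to the left of $-\bar\rho$. By time inversion,

$$P\Big\{\sup_{s\ge T}\widetilde W(s)/s>\tfrac12\bar\rho^{-1/2}\Big\}=2\overline\Phi(2\sqrt x)\le e^{-x}.$$

Outside this event, $X_a(-s)\ge0$ for all $s\ge T$ and $a\ge0$, so $B(a)\le b_T(a)$.

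Outside both events, $L_f^+(0)\le2\int_0^cb_T(a)\,da$, which has the law of $\Psi(576x^2\bar\rho)$. Since $P(\mathbf e_{1/U}\ge U)=1/e$, (A.5) gives $Ee^{\gamma\Psi(U)}\le C_\gamma U^{\kappa(\gamma)}$ for $U\ge1$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.3(b).** Fix $0<\gamma<4/9$, so that $\kappa=\kappa(\gamma)<1$. By Lemma A.2(a) and (3.3),

$$\int_0^1(\rho(t)\vee1)^\kappa\,dt\le C\int_0^1\exp\{2\kappa EL_f^+(t)\}\,dt\le\frac C{1-\kappa}.$$

Lemma A.2(b) and reflection now give $\alpha^*(x)\le C_\gamma x^2e^{-\gamma x}$ for $x\ge1$. Letting $\gamma\uparrow4/9$ gives the upper bound.

For the lower bound take $f\equiv0$ and let $t$ be uniform. Then $\rho=t/(1-t)$ has density

$$(1+\rho)^{-2}=\int_0^\infty qe^{-q\rho}e^{-q}\,dq .$$

In the scaling of the last proof, $L_0^+\ge\Psi(\rho)-2A(1)$. The variable $A(1)$ has a fixed law and is independent of $\rho$ and $\widetilde W$. Since $\Psi$ is nondecreasing, for every $q\le1$ we obtain

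$$\alpha_0(x)\ge\frac q{2e}\,P\{\Psi(\mathbf e_q)>x+C\}.$$

Choose $q$ so that $x+C=\frac{27}2\log(1/q)$. The function $\kappa$ is differentiable and steep on $(-\infty,1/2)$, so the Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)) applies to (A.5). The rate at $27/2$ is $\frac49\cdot\frac{27}2-1=5$. Thus

$$\alpha_0(x)\ge q^{6+o(1)}=e^{-(4/9+o(1))x}.\qquad\square$$

We turn to censored data, and measure time by the expected number of observed failures. Put $V(t)=n\int_0^t\lambda\overline H$ and $\ell=V(\infty)=nP(\delta=1)$. The function $V$ is continuous, and it is strictly increasing where $0<V<\ell$. Let $\tau$ be its inverse on $(0,\ell)$. Then $\mu$ is the image of the uniform law on $(0,\ell)$ under $\tau$. For nondecreasing $\lambda$, define

$$f(y)=\log\lambda(\tau(y)),\qquad \Gamma(y)=\int_0^{\tau(y)}\lambda\,dG,\qquad M(y)=N(\tau(y))-\Gamma(y).$$

The process $M$ is a martingale with unit jumps and predictable variation $\Gamma$.

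For almost every $y$, the derivative $\Gamma'(y)$ is a binomial variable divided by its mean, and that mean is $n\overline H(\tau(y))\ge\ell-y$. So $E|\Gamma'(y)-1|\le(\ell-y)^{-1/2}$. Integration and Doob's inequality give, for every interval $I\subset(0,\ell)$,

$$E\int_I|\Gamma'-1|\le2\sqrt{|I|},\qquad E\sup_{y,y'\in I}|M(y)-M(y')|^2\le16|I| . \tag{A.6}$$

These bounds do not depend on $F$ or $K$. We compare the hazard statistic at $\tau(y)$ with the statistic $L_f(y)$ for unit white noise on $(0,\ell)$.

**Lemma A.3.** *Consider a sequence of pairs $(F_n,K_n)$, with associated functions $f_n$, and points $y_n$. Suppose that $h=h_+(y_n)\to\infty$, that $\rho(y_n)\to\rho\in(0,\infty)$, and that*

$$\psi_n(s)=\sqrt h\,\{f_n(y_n+hs)-f_n(y_n)\}$$

*converges almost everywhere to a nondecreasing $\psi:\mathbb R\to[-\infty,\infty]$. Put $t_n=\tau(y_n)$. Then both $2\log\xi_n(t_n,\lambda_n(t_n))$ and $L_{f_n}(y_n)$ converge in distribution to the finite variable $L_\psi$, defined by* (2.1) *on $\mathbb R$ with drift $\psi$, point $0$ and null value $0$.*

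**Proof.** By (A.4), $\psi$ is bounded on $(-\rho,1)$ and $\psi(-\infty)<0<\psi(\infty)$. Put $X_a(s)=W(s)+\int_0^s(\psi-a)$. The corresponding $D$ is nonincreasing with values in $[-\infty,\infty]$. It is finite at zero and tends to $\mp\infty$ as $a\to\pm\infty$. Hence $L_\psi$ is finite.

*Localization.* Let $\theta_a=\lambda_n(t_n)e^{a/\sqrt h}$. The increment of $h^{-1/2}(N-\theta_aG)$ from $t_n$ to $\tau(y_n+hs)$ is

$$X_{n,a}(s)=M_n(s)+\int_0^sq_{n,a}\,d\Gamma_n,\qquad q_{n,a}=\sqrt h\,\{1-e^{(a-\psi_n)/\sqrt h}\},$$

where

$$M_n(s)=\frac{M(y_n+hs)-M(y_n)}{\sqrt h},\qquad \Gamma_n(s)=\frac{\Gamma(y_n+hs)-\Gamma(y_n)}h .$$

Beyond the right and left ends of the domain, set $q_{n,a}=+\infty$ and $-\infty$ respectively. There continue $\Gamma_n$ with slope one and $M_n$ with independent Brownian increments. The function $q_{n,a}$ is nondecreasing and converges almost everywhere to $\psi-a$.

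By (A.6), $\int_{-S}^S|\Gamma_n'-1|\to_p0$ for every $S$. The jumps of $M_n$ are at most $h^{-1/2}$. By the martingale central limit theorem (Andersen, Borgan, Gill and Keiding (1993, Theorem II.5.1)), $M_n\to_dW$ locally uniformly. By Skorokhod's representation we may take both convergences to be almost sure.

*Convergence of the infima.* The process $X_{n,a}$ converges uniformly to $X_a$ on $[0,s]$ whenever $s<\sup\{\psi<\infty\}$. Thus

$$\limsup_n\inf_{[0,S]}X_{n,a}\le\inf_{[0,S]}X_a .$$

For the reverse inequality, replace $q_{n,a}$ by $q_{n,a}\wedge c$. The resulting smaller process converges uniformly on $[0,S]$ to $W(s)+\int_0^s\{(\psi-a)\wedge c\}$. As $c\uparrow\infty$ these continuous functions increase to $X_a$, and by compactness their minima increase to $\inf_{[0,S]}X_a$. So the infima over $[0,S]$ converge.

Suppose that $a<\psi(\infty)$. For some $s_0$ and $\epsilon>0$ and all large $n$, we have $q_{n,a}\ge\epsilon$ on $[s_0,\infty)$ and $q_{n,a}\ge-C$ on $[0,s_0]$. Apply (A.6) on the intervals $[0,2^jS]$, $j\ge1$, and sum. With probability at least $1-CS^{-1/2}$, for $S\ge1$,

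$$|M_n(s)|\le\epsilon s/4\quad\text{and}\quad\Gamma_n(s)\ge s/2\qquad\text{for all }s\ge S.$$

On this event $X_{n,a}(s)\ge\epsilon s/4-C\,\Gamma_n(s_0)$ for $s\ge S$. The probability that times beyond $S$ affect the infimum therefore tends to zero as $S\to\infty$, uniformly in large $n$. Hence

$$\inf_{s\ge0}X_{n,a}(s)\to_p\inf_{s\ge0}X_a(s).$$

If $a>\psi(\infty)$, the right side is $-\infty$ and convergence on compact intervals already gives this conclusion. The left infimum is treated in the same way. The difference of the two infima thus converges in probability to $D(a)$ for every $a\ne\psi(\pm\infty)$, and in particular for $a=0$.

*Return to the observed times.* By Lemma A.1 and a change of variable,

$$2\log\xi_n(t_n,\lambda_n(t_n))=2\int_0^\infty(D_n(a))_+\,da+2\int_{-\infty}^0(D_n(a))_-\,da,\qquad D_n(a)=h^{-1/2}\Delta(\theta_a).$$

The minima in $\Delta$ are taken over the $T_{(j)}$. The process $N-\theta_aG$ has unit upward jumps and is nonincreasing between them. It has no jumps before $\tau(0+)$ and is constant after $T_{(J)}$. Each of the two minima therefore differs from the corresponding continuous-time infimum by at most $1+\theta_a\{G(t_n)-G(T_{(m)})\}$.

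This error is $O_p(1)$. Indeed, fix $s$. Since $h_-\to\infty$, for large $n$ the probability of no failure in $\tau([y_n-s,y_n])$ is at most $e^{-s}$. On that interval $\theta_a/\lambda_n\to1$ uniformly by (A.4), and the increment of $\Gamma$ has mean $s$.

Thus $D_n(a)\to_pD(a)$ for $a\ne\psi(\pm\infty)$. From any subsequence, extract a further one along which the convergence is almost sure on a countable dense set containing zero. The functions $D_n$ are nonincreasing. The two integrands are therefore eventually bounded, vanish outside a bounded interval, and converge almost everywhere. This proves the assertion for $\xi_n$.

For $L_{f_n}(y_n)$, use the same argument with $M_n=W$, $\Gamma_n(s)=s$ and $q_{n,a}=\psi_n-a$. $\square$

For nonincreasing $\lambda$, the level sets in Lemma A.1 are reversed, so minima of $N-\theta G$ become maxima. Use $f=-\log\lambda\circ\tau$, the levels $\theta_a=\lambda_n(t_n)e^{-a/\sqrt h}$ and the process $\theta_aG-N$. The martingale changes sign, and the drift becomes $q_{n,a}=\sqrt h\{e^{(\psi_n-a)/\sqrt h}-1\}$. This is again nondecreasing with limit $\psi-a$. The bounds (A.6) and the bound on the discretization error are unchanged, so Lemma A.3 holds in this case too.

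**Proof of Theorem 3.1.** (a) By (i), $\ell\to\infty$ uniformly over $\mathcal P$. Call $y\in(0,\ell)$ *good* if $h_-(y)\wedge h_+(y)\ge\sqrt\ell$.

Given $\epsilon>0$, condition (ii) provides $c$ such that the interval $I_c=\{y:|f(y)|\le c\}$ has length at least $(1-\epsilon)\ell$ for every pair in $\mathcal P$. The integral of $f(y+s)-f(y)$ over those $y$ with $y,y+s\in I_c$ is at most $2cs$. By Markov's inequality,

$$|\{y\in I_c:h_+(y)<s\}|\le s+2cs^{3/2},$$

and likewise for $h_-$. Taking $s=\sqrt\ell$ shows that the proportion of good points tends to one uniformly over $\mathcal P$.

We claim that

$$\limsup_n\ \sup_{\mathcal P}\ \sup_{y\text{ good}}\Big[P\big\{2\log\xi_n\big(\tau(y),\lambda(\tau(y))\big)>x\big\}-P\{L_f(y)>x'\}\Big]\le0 . \tag{A.7}$$

If not, there is a sequence along which the difference stays above a positive constant. By Helly's theorem we may assume that $\psi_n$ converges and that $\rho(y_n)\to\rho\in[0,\infty]$.

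If $\rho$ is $0$ or $\infty$, Lemma A.2(a) and reflection show that the second probability tends to one, a contradiction. Otherwise Lemma A.3 applies. The upper limit of the first probability is then at most $P(L_\psi\ge x)$, and the lower limit of the second is at least $P(L_\psi>x')$. This is again a contradiction, so (A.7) holds.

Averaging (A.7) over $y$ proves the bound $\alpha^*(x')$. For the numerical statement take $x'=4.84$ and use Theorem 3.3(a).

(b) For a fixed pair, the function $s\mapsto f(\ell s)$ does not depend on $n$. At $y=V(t)$, maximality of $I$ gives $h_-/\ell\to p\mu(I)$ and $h_+/\ell\to(1-p)\mu(I)$. The limit $\psi$ is zero on $(-p/(1-p),1)$, equals $-\infty$ to the left of this interval, and equals $+\infty$ to the right. By scaling, $L_\psi$ has the law of $L_0(p)$, and Lemma A.3 gives the convergence. The last assertion follows from Lemma A.2(a) and reflection. $\square$

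Finally, we justify the comparison of $\mathbb D$ with $\chi_1^2$ in Section 3. Under the conditions of Banerjee (2008, Theorem 3.1), Lemma A.3 applies with $\psi(s)=s$, so $L_\psi$ has the law of $\mathbb D$. The same variable is the limit of $L_f(1/2)$ for linear $f$ with slope tending to infinity. For such $f$, reflection gives $P\{L_f^\pm(1/2)>0\}\le1/2$. Lemma 2.1 with $w=r$ then gives $P\{L_f^\pm(1/2)>r^2\}\le\overline\Phi(r)$. Hence $P(\mathbb D>r^2)\le2\overline\Phi(r)$.
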